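\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sum}{\textnormal{\textsc{Sum}}}
\newcommand{\Count}{\textnormal{\textsc{Count}}}
\newcommand{\Min}{\textnormal{\textsc{Min}}}
\newcommand{\Max}{\textnormal{\textsc{Max}}}
\newcommand{\Avg}{\textnormal{\textsc{Avg}}}
\newcommand{\Var}{\textnormal{\textsc{Var}}}
\newcommand{\op}{\mathrel{\mathtt{op}}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\SigmaP}{\mathbf{\Sigma}_2^{P}}
\DeclareMathOperator{\conv}{conv}

\title{A Complexity Dichotomy for Fixpoint Answer Sets\\
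with Semialgebraic Aggregates and Real Algebraic Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note classifies the complexity of Son and Pontelli's fixpoint semantics
for ground normal programs with semialgebraic aggregates. Such an aggregate
applies a fixed Boolean combination of polynomial comparisons, called a
\emph{scheme}, to \Sum, \Count, \Min\ and \Max\ terms with integer weights.
Real algebraic constants may be used as parameters and to scale and shift the
sums. For every finite set of schemes, either answer set checking is in $\PP$
and answer set existence is $\NP$-complete, or the schemes express every atom
$\Sum\ne b$ and the two problems are $\coNP$-complete and $\SigmaP$-complete.
A decidable geometric condition separates the two cases. In the first case,
an aggregate solution can be verified on polynomially many interpretations,
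chosen without looking at the constants. When only rational constants are
allowed, we prove a dichotomy for schemes consisting of a single comparison.
\end{abstract}

\section{Introduction}

The fixpoint semantics of Son and Pontelli \cite{SP07}, which agrees with the
stable semantics obtained from ultimate approximating aggregates
\cite{Pelov04,PDB07}, applies to programs with arbitrary recursive
aggregates. It lets a derivation use an aggregate atom only when the atom is
true in \emph{every} interpretation between the atoms derived so far and the
candidate answer set. The next example shows this condition at work on a
nonlinear aggregate.

\begin{example}\label{ex:var}
Let $\Var$ denote the variance, and let $P_b$ be the program
\[
\begin{array}{l}
p(0)\leftarrow \qquad p(10)\leftarrow \qquad
p(5)\leftarrow q \qquad p(20)\leftarrow q\\[2pt]
q\leftarrow \Var(\{X\mid p(X)\})\ge b
\end{array}
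\]
Consider $M=\{p(0),p(5),p(10),p(20),q\}$. After the two facts have been
derived, four sets of values have to be examined before $q$ can be derived:
\[
\{0,10\},\qquad \{0,5,10\},\qquad \{0,10,20\},\qquad \{0,5,10,20\}.
\]
Their variances are $25$, $50/3$, $200/3$ and $875/16$. Hence $M$ is an
answer set of $P_{16}$. It is not an answer set of $P_{20}$, although the
smallest and the largest of the four sets both satisfy the aggregate. With
$n$ undecided atoms, there would be $2^n$ sets to examine. \hfill$\Box$
\end{example}

For the standard aggregates, the cost of this test is known. Son and Pontelli
\cite[Section~4.4]{SP07} give polynomial algorithms, case by case, for \Sum,
\Count, \Min, \Max\ and \Avg\ compared with a constant, with the exception of
$\Sum\ne$ and $\Avg\ne$. They conclude that answer set checking is in $\PP$
and answer set existence is in $\NP$ for these aggregates. They also show
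that the test is $\coNP$-complete for $\Sum\ne$. Later work treats products
\cite{AFG23}, aggregates with bounded domains, and aggregates that are convex
with respect to set inclusion \cite{AF13b}. These results do not locate the
boundary for a language that compares several sums, combines comparisons by
disjunction, or includes nonlinear statistics.

In this note we locate it for all aggregates obtained by applying a fixed
Boolean combination of polynomial comparisons, a \emph{scheme}, to \Sum,
\Count, \Min\ and \Max\ terms and constants. Programs are ground and normal,
and weights are integers. Constants are real algebraic numbers, and they may
also scale and shift the sums. We call a scheme \emph{sealed} if there is an
$L$ with the following property: whenever the vector of sums runs through an
arithmetic progression of $2L+1$ points, with the other arguments fixed, the
scheme cannot be false at the middle point alone. We prove the following.
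\begin{itemize}
\item For a sealed scheme, the test reduces to polynomially many evaluations
of the aggregate (Theorems~\ref{thm:simple} and~\ref{thm:test}). This covers
all the tractable standard aggregates of \cite{SP07}. It also covers
Example~\ref{ex:var}, every polynomial equation between sums, and conditions
that are neither convex nor equations.
\item Every other scheme expresses all atoms $\Sum\ne b$, and raises the
complexity by one level of the polynomial hierarchy. It is decidable whether
a scheme is sealed (Theorem~\ref{thm:main}).
\item The translation of $\Sum\ne b$ may need irrational constants. For
schemes that consist of one polynomial comparison, a dichotomy holds with
rational constants as well (Theorem~\ref{thm:rational}).
\end{itemize}
Most of the work lies in the first item. Section~\ref{sec:related} compares
these results with earlier ones and identifies the known ideas that the
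proofs use.

\section{Preliminary Definitions}

\subsection{Language Syntax}

All programs are finite and ground, and an interpretation is a set of atoms.
A \emph{weighted list} is an expression $s=[w_1:a_1,\dots,w_n:a_n]$, where
the $a_i$ are distinct atoms and the $w_i$ are integers written in binary.
The intensional sets and multisets of \cite{SP07} become weighted lists after
grounding. In an interpretation $I$, the terms $\Sum(s)$, $\Count(s)$,
$\Min(s)$ and $\Max(s)$ are evaluated on the multiset of the weights $w_i$
with $a_i\in I$. We give \Min\ and \Max\ the value $0$ on the empty multiset.
Other conventions can be expressed by also testing $\Count(s)$.

A \emph{constant} is a real algebraic number. It is given by the coefficient
list of an integer polynomial and a rational interval isolating one root.

\begin{definition}[Schemes and Aggregate Atoms]\label{def:scheme}
A \emph{scheme} $\varphi(t;x)$ is a Boolean combination of comparisons
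$f(t;x)\op 0$, where $f$ is an integer polynomial in the variables
$t=(t_1,\dots,t_p)$ and $x=(x_1,\dots,x_d)$, and $\mathtt{op}$ is one of
$=,\ne,<,>,\le,\ge$. A \emph{$\varphi$-atom} is an expression
\[
\varphi\bigl(T_1,\dots,T_p;\ \alpha_1\Sum(s_1)+\beta_1,\ \dots,\
\alpha_d\Sum(s_d)+\beta_d\bigr).
\]
Here the $s_j$ are weighted lists and the $\alpha_j,\beta_j$ are constants.
Each \emph{parameter term} $T_j$ is either a constant or a \Count, \Min\ or
\Max\ term over a weighted list. An interpretation satisfies the atom if
$\varphi$ is true of the values of the arguments.
\end{definition}

Different lists may share atoms. We write $\HH(\ell)$ for the set of atoms
that occur in the lists of an aggregate atom $\ell$. For a finite set $\Phi$
of schemes, a \emph{$\Phi$-atom} is a $\varphi$-atom with $\varphi\in\Phi$. A
\emph{$\Phi$-program} is a finite set of rules
\[
a\leftarrow \ell_1,\dots,\ell_m,\ a_1,\dots,a_n,\ \naf b_1,\dots,\naf b_k,
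\]
where the $\ell_i$ are $\Phi$-atoms and $a$, $a_i$, $b_i$ are ordinary atoms.

\subsection{Aggregate Solutions and Answer Sets}

The next two definitions are due to Son and Pontelli \cite{SP07}.

\begin{definition}[Aggregate Solution]
Let $I,J\subseteq\HH(\ell)$ be disjoint. The pair $\langle I,J\rangle$ is a
\emph{solution} of $\ell$ if $\ell$ is true in all interpretations that
contain $I$ and are disjoint from $J$.
\end{definition}

\begin{definition}[Fixpoint Answer Set]
Let $P$ be a program and $M$ an interpretation. The reduct ${}^M\!P$ is
obtained by deleting the rules that contain some $\naf b$ with $b\in M$, and
deleting the negative literals of the other rules. A pair $(I,M)$ satisfies
an ordinary atom $a$ if $a\in I$. It satisfies an aggregate atom $\ell$ if
$\langle I\cap M\cap\HH(\ell),\HH(\ell)\setminus M\rangle$ is a solution of
$\ell$. Let $K^P_M(I)$ be the set of heads of the rules of ${}^M\!P$ whose
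body atoms are all satisfied by $(I,M)$. Then $M$ is an \emph{answer set} of
$P$ if it is the least fixpoint of the monotone operator $K^P_M$.
\end{definition}

We study the three problems considered in \cite{SP07}, for a fixed $\Phi$.
\begin{itemize}
\item $\mathrm{SCP}(\Phi)$: is a given pair a solution of a given $\Phi$-atom?
\item $\mathrm{ACP}(\Phi)$: is a given interpretation an answer set of a
given $\Phi$-program?
\item $\mathrm{AEP}(\Phi)$: does a given $\Phi$-program have an answer set?
\end{itemize}

\subsection{Semialgebraic Sets}

A set $R\subseteq\R^d$ has \emph{degree at most $D$} if it is defined by a
Boolean combination of sign conditions on real polynomials whose degrees add
up to at most $D$. Preimages under affine maps inherit this bound. For a
scheme $\varphi$ and $t\in\R^p$, let
\[
R^\varphi_t=\{x\in\R^d\mid\varphi(t;x)\}.
\]
These sets have a degree bound that is independent of $t$. We use three
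classical facts.
\begin{itemize}
\item[(F1)] The first-order theory of the ordered field $\R$ is decidable and
has effective quantifier elimination (Tarski; see \cite{BPR06}).
\item[(F2)] Fix the number of variables. Given a quantifier-free formula over
integer polynomials in dense form, one can decide in polynomial time whether
it has a real solution and, if so, compute one with algebraic coordinates. If
the solution set is open and nonempty, one can compute a rational solution.
Both follow from cylindrical algebraic decomposition, in which the
full-dimensional cells have rational sample points \cite{Collins75,BPR06}.
\item[(F3)] If $f$ is a polynomial of degree at most $D$ on $\R^d$, then
$\{f\ne0\}$ has at most $(D+1)(2D+1)^d$ connected components. This is
Milnor's bound \cite{Milnor64} applied to the variety $yf(x)=1$ in
$\R^{d+1}$.
\end{itemize}

\section{A Test Set for Aggregate Solutions}

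In this section we show that a sealed aggregate which fails somewhere between
two interpretations already fails at an interpretation with a short geometric
description.

\subsection{Sealed Schemes}

\begin{definition}[Sealed Sets and Schemes]
Let $L\ge1$ be an integer. A \emph{puncture of length $L$} of
$R\subseteq\R^d$ is a pair $x,v\in\R^d$ such that $x\notin R$ and
$x+jv\in R$ for all integers $j$ with $0<|j|\le L$. The set $R$ is
\emph{$L$-sealed} if it has no such puncture. A scheme $\varphi$ is
\emph{sealed} if there is an $L$ such that $R^\varphi_t$ is $L$-sealed for
every $t\in\R^p$.
\end{definition}

An $L$-sealed set is also $(L+1)$-sealed. Intersections and affine preimages
of $L$-sealed sets are $L$-sealed. Convex sets are $1$-sealed, and the zero
set of a polynomial of degree less than $2L$ is $L$-sealed. In particular,
all polynomial equations are sealed, and so are conjunctions of sealed
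schemes.

\begin{example}\label{ex:standard}
Any comparison of \Count, \Min\ or \Max\ with a constant comes from a scheme
with $d=0$, which is trivially sealed. Comparisons of \Sum\ and \Avg\ come
from the schemes
\[
x\op t_1 \qquad\text{and}\qquad t_1>0\ \wedge\ x\op t_1t_2,
\]
where the second takes a \Count\ term for $t_1$. Unless $\mathtt{op}$ is
$\ne$, the sets $R^\varphi_t$ are intervals, so these schemes are sealed. For
$\ne$ they are not. This is exactly the division found in \cite{SP07}.

For the variance, let $t_1$ be the count, $x_1$ the sum of the weights, and
$x_2$ the sum of their squares. The comparison $\Var\op t_2$ reads
\[
t_1>0\ \wedge\ t_1x_2-x_1^2\op t_2t_1^2 .
\]
For fixed $t$, this defines a convex set when $\mathtt{op}$ is $\ge$ or $>$,
and a parabola or the empty set when $\mathtt{op}$ is $=$. These three
schemes are sealed. \hfill$\Box$
\end{example}

\begin{example}\label{ex:discs}
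The scheme
\[
x_1^2+x_2^2\le t^2\ \vee\ (x_1-3t)^2+x_2^2\le t^2
\]
describes two discs. In a puncture $(x,v)$ of length $L$ we have $v\ne0$, and
the points $x\pm v$ lie in different discs. Thus $2\|v\|\ge|t|$. The union
has diameter $5|t|$, so $2L\|v\|\le5|t|$, and $L\le5$. The scheme is
therefore sealed. If $3t$ is replaced by $2t$, the discs touch. Horizontal
lines close to the point of contact then carry arbitrarily long punctures.
\hfill$\Box$
\end{example}

\begin{lemma}\label{lem:structure}
Let $R\subseteq\R^d$ be $L$-sealed and of degree at most $D$, and let $O$ be
its interior.
\begin{enumerate}
\item $O$ is $L$-sealed.
\item There is a nonzero polynomial $f$ of degree at most $D$ that vanishes
on $R\setminus O$.
\item $O$ has at most $(D+1)(2D+1)^d$ connected components, and each is
convex.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x+jv\in O$ for $0<|j|\le L$, the same holds for every $x'$ close to $x$.
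All these $x'$ belong to $R$, so $x\in O$. This proves the first item.

Let $f$ be the product of the nonconstant polynomials in the definition of
$R$, with $f=1$ if there are none. Their signs are constant on each component
of the open set $\{f\ne0\}$. A component that meets $R$ is therefore
contained in $O$, which proves the second item. Each component of $O$ is
open, so it meets, and hence contains, a component of $\{f\ne0\}$. The bound
in the third item follows from (F3).

Any two points in a component of $O$ are joined by a polygonal path in $O$.
For convexity it is thus enough to show that $[o,a]\cup[o,b]\subseteq O$
implies $[a,b]\subseteq O$. This is clear if the three points are collinear.
Otherwise, choose coordinates $(\xi,\eta)$ in their plane with $o=(0,0)$,
$a=(1,0)$ and $b=(0,1)$. For some $\varepsilon>0$, the triangle
\[
\Delta=\{(\xi,\eta)\mid \xi,\eta\ge0,\ \xi+\eta\le1+\varepsilon\}
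\]
has both of its sides through $o$ inside $O$. Suppose that
$[a,b]\not\subseteq O$. Take $\delta>0$ with
$\delta(1+\varepsilon)^2<\varepsilon$, and let $z$ minimize
\[
G(\xi,\eta)=\xi+\eta-\delta(\xi^2+\eta^2)
\]
over the nonempty compact set $\Delta\setminus O$. We have $G(z)\le1$, while
$G>1$ on the third side of $\Delta$. Hence $z$ is in the relative interior of
$\Delta$. Choose a direction $v\ne0$ in the plane in which the derivative of
$G$ at $z$ is zero. By strict concavity, $G(z+\tau v)<G(z)$ for $\tau\ne0$.
Thus $z+\tau v\in O$ for all small $\tau\ne0$, although $z\notin O$. This
contradicts the first item.
\end{proof}

\subsection{Simple Sets}

Let $N$ be a finite set of integers, called \emph{items}, and let each item
$i$ carry a vector $w_i\in\R^d$. The vectors need not be distinct. For
$Y\subseteq N$, the \emph{sum} of $Y$ is $w(Y)=\sum_{i\in Y}w_i$. All
hyperplanes below are affine.

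\begin{definition}[Cuts and Simple Sets]
A \emph{cut} is a set of the form $\{i\in N\mid\lambda(w_i)\le\theta\}$ or
$\{i\in N\mid i\le\theta\}$, where $\lambda$ is a linear functional, possibly
zero, and $\theta\in\R$. A subset of $N$ is \emph{$k$-simple} if it is a
Boolean combination of at most $k$ cuts. A set $X$ is \emph{$k$-simple on
$A$} if $X\cap A=Y\cap A$ for some $k$-simple $Y$.
\end{definition}

Singletons are $2$-simple, so adding or removing one item costs at most two
cuts. The set of items whose vectors lie in a given hyperplane is also
$2$-simple. Let $<_\lambda$ be the order of the items by $\lambda(w_i)$, with
ties broken by $i$. Its initial and final segments are $3$-simple.

Fix a set $X\subseteq N$. For $A\subseteq N$, let $\mu(A)$ be the least $k$
such that $X$ is $k$-simple on $A$. Then $\mu(\emptyset)=0$ and, for every
item $i$ and every initial segment $S$ of an order $<_\lambda$,
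\begin{equation}\label{eq:mu}
\mu(A\cup\{i\})\le\mu(A)+2,\qquad
\mu(A)\le\mu(A\cap S)+\mu(A\setminus S)+3 .
\end{equation}
The next two lemmas describe sets on which $X$ is far from simple.

\begin{lemma}\label{lem:split}
Let $r\ge4$ be an integer, $\lambda$ a linear functional, and $\eta\in\R$. If
$\mu(A),\mu(B)\ge3r$, there are $A'\subseteq A$ and $B'\subseteq B$ with
$\mu(A'),\mu(B')\ge r$ such that the numbers $\lambda(w_j-w_i)$, for
$j\in A'$ and $i\in B'$, are all at least $\eta$ or all at most $\eta$.
\end{lemma}

\begin{proof}
Let $S$ be the shortest initial segment of $<_\lambda$ with
$\mu(A\cap S)\ge r$. By \eqref{eq:mu}, $\mu(A\cap S)\le r+1$ and
$\mu(A\setminus S)\ge2r-4\ge r$. So $A$ splits into a lower and an upper
part, each with $\mu\ge r$. For some number $a$, we have $\lambda(w_j)\le a$
on the lower part and $\lambda(w_j)\ge a$ on the upper part. Split $B$ in the
same way, at a number $b$. If $a-b\ge\eta$, take the upper part of $A$ and
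the lower part of $B$. Otherwise take the other two parts.
\end{proof}

For $A\subseteq N$ and an integer $m\ge1$, let
\[
Q_m(A)=\conv\{w(B)/m\mid B\subseteq A,\ |B|=m\}.
\]
Averaging over the $\sigma$-element subsets of $B$ shows that
$Q_m(A)\subseteq Q_\sigma(A)$ for $1\le\sigma\le m$.

\begin{lemma}\label{lem:average}
If $\mu(A)\ge4m$, then $Q_m(A\cap X)\cap Q_m(A\setminus X)\ne\emptyset$.
\end{lemma}

\begin{proof}
Suppose the two polytopes are disjoint. There are $\lambda$ and $\theta$ with
$\lambda<\theta$ on the first and $\lambda>\theta$ on the second. (If one is
empty, take $\lambda=0$ and $\theta=\pm1$.) Fewer than $m$ items of $A\cap X$
have $\lambda(w_i)>\theta$, and fewer than $m$ items of $A\setminus X$ have
$\lambda(w_i)\le\theta$. So $X$ differs from a cut in at most $2m-2$ items of
$A$, and $\mu(A)\le4m-3$.
\end{proof}

We also need to move a sum off a given hypersurface by exchanging a few
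items. The \emph{distance} between sets $Y,Y'$ of equal size is
$|Y\setminus Y'|$; this is a metric. A set $B\subseteq N$ is \emph{$e$-rich}
if, for every hyperplane $H$, more than $2e$ items $i\in B$ have
$w_i\notin H$.

\begin{lemma}\label{lem:escape}
Let $d,g\ge1$ and $e=gd$. Let $B$ be $e$-rich, and let $Y\subseteq N$ satisfy
$|B\cap Y|\ge e$ and $|B\setminus Y|\ge e$. There is a family $\mathcal E$ of
$2^e$ sets of size $|Y|$ such that:
\begin{enumerate}
\item each member of $\mathcal E$ agrees with $Y$ outside $B$ and is at
distance at most $e$ from $Y$;
\item no nonzero polynomial of degree at most $g$ vanishes at the sums of all
members of $\mathcal E$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{swap} is a pair $i\in B\cap Y$, $j\in B\setminus Y$, and its vector
is $w_j-w_i$. Suppose fewer than $e$ disjoint swaps have been chosen. Both
$B\cap Y$ and $B\setminus Y$ still have unused items, and the vectors of the
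unused items of $B$ do not lie in a hyperplane. Hence the vectors of the
swaps between unused items span $\R^d$. We can therefore choose, one at a
time, $e$ disjoint swaps whose vectors form $g$ bases of $\R^d$. Let
$\mathcal E$ consist of the sets obtained from $Y$ by performing any subset
of these swaps.

We show by induction on $g\ge0$ that, given $g$ bases and a point $y$, a
nonzero polynomial $G$ of degree at most $g$ is nonzero at $y$ plus some
subset sum of the bases. This is clear if $G$ is constant. Otherwise, $G$ has
a nonzero derivative in the direction of some vector $u$ of the first basis.
The polynomial $G(z+u)-G(z)$ has degree at most $g-1$. It is nonzero, because
a periodic polynomial on a line is constant. By induction it is nonzero at
some $z$ obtained from $y$ and the other bases. So $G(z)\ne0$ or
$G(z+u)\ne0$.
\end{proof}

\subsection{Simple Counterexamples}

The following lemma is the main step. Its proof supposes that all simple sets
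have their sums in $R$, while a complicated set $X$ does not. The complexity
of $X$ supplies long moves in two opposite directions. Since $R$ is sealed,
such moves cannot cross a gap between two convex components of its interior.
This leaves a single component to consider, and a separating hyperplane then
gives a contradiction.

\begin{lemma}\label{lem:step}
For all $d,D,L\ge1$ there is a $k_0$, depending only on $d,D,L$, with the
following property. If $R\subseteq\R^d$ is $L$-sealed and of degree at most
$D$, and $w(X)\notin R$, then
\begin{enumerate}
\item[(a)] some $k_0$-simple $Y\subseteq N$ has $|Y|=|X|$ and $w(Y)\notin R$;
or
\item[(b)] for some hyperplane $H$, the set $X$ is $k_0$-simple on
$\{i\mid w_i\notin H\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define, in this order,
\begin{gather*}
c=(D+1)(2D+1)^d,\qquad g=D\bigl(1+2(d+1)c^2(c^2+1)\bigr),\qquad e=gd,\\
h=2e+1,\qquad m=h(2L+1)^{c^2},\qquad q=2^{e+1}c^2(c^2+1),\qquad
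\rho=4m\cdot3^q,\\
k_1=2c^2(\rho+4)+6,\qquad k_0=k_1+4(e+m).
\end{gather*}
The $c^2+1$ numbers $h(2L+1)^r$ with $0\le r\le c^2$ are called
\emph{scales}. Assume that both (a) and (b) fail. The failure of (a) gives:
\begin{itemize}
\item[$(*)$] If $Y$ is $k_1$-simple and $|Y|=|X|$, then every set of size
$|X|$ at distance at most $e+m$ from $Y$ has its sum in $R$.
\end{itemize}
Indeed, such a set differs from $Y$ in at most $2(e+m)$ items, so it is
$k_0$-simple.

Take $O$ and $f$ from Lemma~\ref{lem:structure}, and let $C_1,C_2,\dots$ be
the components of $O$, of which there are at most $c$ and possibly none. They
are disjoint, open and convex. For each ordered pair $\gamma\ne\gamma'$ of
indices, choose a \emph{separator} $(\lambda,\theta)$, with $\lambda$ linear,
such that $\lambda<\theta$ on $C_\gamma$ and $\lambda>\theta$ on
$C_{\gamma'}$. There are at most $c^2$ separators. Let $\Lambda$ be the set
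of their functionals. Call a subset of $\R^d$ \emph{one-sided} if, for each
separator, it is contained in $\{\lambda\le\theta\}$ or in
$\{\lambda\ge\theta\}$. A one-sided set meets at most one component of $O$.

\medskip\noindent
\emph{Step 1: fixing the extreme items.}
Since (a) fails, $\mu(N)>k_0\ge\rho$. For $\lambda\in\Lambda$, let
$S^-_\lambda$ be the shortest initial segment of $<_\lambda$ with
$\mu\ge\rho$, and let $S^+_\lambda$ be the shortest such final segment. By
\eqref{eq:mu}, both have $\mu\le\rho+1$. Put
\[
F=N\setminus\bigcup_{\lambda\in\Lambda}(S^-_\lambda\cup S^+_\lambda).
\]
Each segment, together with its intersection with $X$, is described by
$\rho+4$ cuts. So $F$ and $X\setminus F$ are Boolean combinations of a common
family of at most $k_1-6$ cuts.

If $F$ were not $e$-rich, then, on the items off some hyperplane, $X$ would
differ from $X\setminus F$ in at most $2e$ items, and (b) would hold. If
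$|F\cap X|<e$ or $|F\setminus X|<e$, then $X$ would be $k_0$-simple, and (a)
would hold. Thus $F$ is $e$-rich and $|F\cap X|,|F\setminus X|\ge e$.

Call $Y\subseteq N$ \emph{admissible} if $|Y|=|X|$ and
$Y\setminus F=X\setminus F$. For $\lambda\in\Lambda$, let
$\delta_\lambda=\max_{i,j\in F}\lambda(w_j-w_i)$. Admissible sets $Y,Y'$
satisfy
\begin{equation}\label{eq:lip}
\lambda(w(Y'))\le\lambda(w(Y))+|Y\setminus Y'|\,\delta_\lambda .
\end{equation}

\medskip\noindent
\emph{Step 2: only one component is visible near a simple set.}
We claim that every admissible $k_1$-simple set $Y$ determines an index
$\gamma(Y)$ such that
\begin{itemize}
\item[(i)] some admissible set at distance at most $e$ from $Y$ has its sum
in $C_{\gamma(Y)}$;
\item[(ii)] no admissible set at distance at most $e+1$ from $Y$ has its sum
in another component of $O$.
\end{itemize}
Apply Lemma~\ref{lem:escape} to $Y$ and $B=F$. The members of the resulting
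family $\mathcal E$ are admissible.

Consider one $\lambda\in\Lambda$. We first find $A^+\subseteq S^+_\lambda$
and $A^-\subseteq S^-_\lambda$ with $\mu(A^\pm)\ge4m$ such that, for
$W=\conv\{w_j-w_i\mid j\in A^+,\ i\in A^-\}$,
\begin{equation}\label{eq:onesided}
w(E)+\varepsilon\sigma W\ \text{ is one-sided for all $E\in\mathcal E$, all
scales $\sigma$, and $\varepsilon=\pm1$.}
\end{equation}
This amounts to at most $q$ requirements, one for each choice of
$E,\sigma,\varepsilon$ and a separator $(\lambda',\theta')$. Each asks that
the numbers $\lambda'(w_j-w_i)$ lie weakly on one side of
$(\theta'-\lambda'(w(E)))/(\varepsilon\sigma)$. Start from
$S^\pm_\lambda$, where $\mu\ge4m\cdot3^q$, and apply Lemma~\ref{lem:split}
once for each requirement. Passing to subsets preserves the requirements
already met, so we obtain $A^\pm$.

By Lemma~\ref{lem:average}, there are points
$a^\pm\in Q_m(A^\pm\cap X)\cap Q_m(A^\pm\setminus X)$. Put
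$v_\lambda=a^+-a^-$. In the order $<_\lambda$, the set $A^-$ precedes $F$ and
$A^+$ follows $F$. Hence
\begin{equation}\label{eq:long}
\lambda(v_\lambda)\ge\delta_\lambda .
\end{equation}
Let $\sigma$ be a scale. Since $\sigma\le m$, the vector $\sigma v_\lambda$
is a convex combination of vectors
\[
w(B)-w(B'),\qquad B\subseteq A^+\setminus X,\quad B'\subseteq A^-\cap X,
\quad |B|=|B'|=\sigma .
\]
These vectors belong to $\sigma W$. Exchanging $A^+$ and $A^-$ gives the same
statement for $-\sigma v_\lambda$ and $-\sigma W$. By Carath\'eodory's
theorem, for each $\varepsilon=\pm1$ there is a set
$U_{\lambda,\sigma,\varepsilon}\subseteq\varepsilon\sigma W$ of at most $d+1$
such vectors whose convex hull contains $\varepsilon\sigma v_\lambda$.

Carry this out for every $\lambda\in\Lambda$. Let $U$ be the union of $\{0\}$
and all the sets $U_{\lambda,\sigma,\varepsilon}$, so that $|U|\le g/D$. Each
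$E\in\mathcal E$ agrees with $X$ outside $F$. For $u=w(B)-w(B')$ as above,
$w(E)+u$ is therefore the sum of $(E\setminus B')\cup B$. This set has size
$|X|$ and is at distance at most $e+m$ from $Y$. By $(*)$, we have
$w(E)+U\subseteq R$.

The polynomial $\prod_{u\in U}f(z+u)$ is nonzero and has degree at most $g$.
Choose $E\in\mathcal E$ such that it does not vanish at $y=w(E)$. Then
$y+U\subseteq O$. In particular, $y$ lies in a component $C_\gamma$. Set
$\gamma(Y)=\gamma$, so that (i) holds.

To prove (ii), let $\gamma'\ne\gamma$, and let $(\lambda,\theta)$ be the
separator of the pair $(\gamma,\gamma')$. By \eqref{eq:onesided}, each set
$y+U_{\lambda,\sigma,\varepsilon}$ lies in a single component of $O$. By
convexity, $y+\varepsilon\sigma v_\lambda$ lies in that component. There are
$c^2+1$ scales and at most $c^2$ ordered pairs of components. So there are
scales $\sigma<\sigma'$ such that, for each of the two signs $\varepsilon$,
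the points $y+\varepsilon\sigma v_\lambda$ and
$y+\varepsilon\sigma'v_\lambda$ lie in a common component. It follows that
\[
y+\tau v_\lambda\in O\qquad\text{whenever }\ \sigma\le|\tau|\le(2L+1)\sigma .
\]
If $|\tau|<\sigma$ and $j$ is an integer with $0<|j|\le L$, then
$\tau+2\sigma j$ is in this range. Since $O$ is $L$-sealed,
$y+\tau v_\lambda\in O$ for $|\tau|<\sigma$ as well. The segment from $y$ to
$y+hv_\lambda$ thus lies in $O$, and hence in $C_\gamma$.

An admissible $Y'$ at distance at most $e+1$ from $Y$ is at distance at most
$h$ from $E$. By \eqref{eq:lip} and \eqref{eq:long},
\[
\lambda(w(Y'))\le\lambda(y)+h\delta_\lambda\le\lambda(y+hv_\lambda)<\theta .
\]
So $w(Y')\notin C_{\gamma'}$, which proves (ii). Properties (i) and (ii)
imply that $\gamma(Y)=\gamma(Y')$ whenever $Y$ and $Y'$ are admissible,
$k_1$-simple, and at distance $1$.

\medskip\noindent
\emph{Step 3: the contradiction.}
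Let $Y_0$ be the admissible set that contains the $|X\cap F|$ items of $F$
with the smallest indices. It is $k_1$-simple; let $\gamma=\gamma(Y_0)$. The
point $w(X)$ is outside the open convex set $C_\gamma$, so there is a linear
functional $\nu$ with
\begin{equation}\label{eq:nu}
\nu(w(X))<\nu(z)\qquad\text{for all }z\in C_\gamma .
\end{equation}
Let $Z$ be the admissible set that contains the first $|X\cap F|$ items of
$F$ in the order $<_\nu$. Obtain $Y_r$ from $Y_0$ by replacing the first $r$
items of $Y_0\setminus Z$ with the first $r$ items of $Z\setminus Y_0$, both
in order of index. Beyond the cuts of Step~1, we need one cut for $Y_0$,
three for $Z$, and two more for $Y_r$. So the sets $Y_r$ are admissible and
$k_1$-simple, and they lead from $Y_0$ to $Z$ in steps of distance $1$. Hence
$\gamma(Z)=\gamma$.

Let $B=(X\setminus Z)\cup(Z\setminus X)\subseteq F$. If $B$ were not
$e$-rich, then, on the items off some hyperplane, $X$ would differ from $Z$
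in at most $2e$ items, and (b) would hold. So $B$ is $e$-rich. In particular,
$|B\cap Z|=|B\setminus Z|>e$. By Lemma~\ref{lem:escape}, there is an
admissible $Z'$ at distance at most $e$ from $Z$ that agrees with $Z$ outside
$B$ and has $f(w(Z'))\ne0$. By $(*)$, $w(Z')$ lies in $R$, hence in $O$. By
(ii), it lies in $C_\gamma$.

On the other hand, $Z'$ and $X$ agree outside $B$ and contain equally many
items of $B$. By the choice of $Z$, every item of $B\setminus X$ precedes
every item of $B\cap X$ in $<_\nu$. Therefore $\nu(w(Z'))\le\nu(w(X))$,
contradicting \eqref{eq:nu}.
\end{proof}

\begin{theorem}\label{thm:simple}
For all $d\ge0$ and $D,L\ge1$ there is a $k=k(d,D,L)$ with the following
property. Let $R\subseteq\R^d$ be $L$-sealed and of degree at most $D$, and
let $(w_i)_{i\in N}$ be any finite family in $\R^d$. If $X\subseteq N$ and
$w(X)\notin R$, then some $k$-simple $Y\subseteq N$ has $|Y|=|X|$ and
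$w(Y)\notin R$.
\end{theorem}

\begin{proof}
We use induction on $d$.

\smallskip\noindent\emph{Base:}
For $d=0$ all sums are equal, and we take the first $|X|$ items. So $k=1$.

\smallskip\noindent\emph{Step:}
Apply Lemma~\ref{lem:step}. In case (a) we are done. In case (b), let
$N'=\{i\mid w_i\in H\}$. Choose an affine bijection $z\mapsto o+Az$ from
$\R^{d-1}$ onto $H$, and write $w_i=o+Aw'_i$ for $i\in N'$. The set
\[
R'=\{z\in\R^{d-1}\mid w(X\setminus N')+|X\cap N'|\,o+Az\in R\}
\]
is $L$-sealed and has degree at most $D$, and $w'(X\cap N')\notin R'$. By
induction, there is a $Y'\subseteq N'$ that is $k(d-1,D,L)$-simple with
respect to $w'$ and satisfies $|Y'|=|X\cap N'|$ and $w'(Y')\notin R'$. Then
$Y=(X\setminus N')\cup Y'$ has size $|X|$, and $w(Y)\notin R$.

Affine functions on $H$ extend to $\R^d$. Thus every cut for $w'$ is the
intersection of $N'$ with a cut for $w$. Since $N'$ is $2$-simple, the set
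$Y$ is $k$-simple for $k=k_0+2+k(d-1,D,L)$.
\end{proof}

Because Theorem~\ref{thm:simple} preserves cardinality, it also handles the
parameter terms of an aggregate atom.

\begin{theorem}\label{thm:test}
Fix a sealed scheme $\varphi$. Given a $\varphi$-atom $\ell$ and disjoint
$I,J\subseteq\HH(\ell)$, one can compute in polynomial time a family
$\mathcal T$ of subsets of $\HH(\ell)\setminus(I\cup J)$ such that
\[
\langle I,J\rangle\text{ is a solution of }\ell
\quad\Longleftrightarrow\quad
I\cup Y\models\ell\ \text{ for all }Y\in\mathcal T .
\]
The family does not depend on the values of the constants in $\ell$.
\end{theorem}

\begin{proof}
Let all $R^\varphi_t$ be $L$-sealed and of degree at most $D$, and let
$k=k(d,D,L)$. Identify $\HH(\ell)\setminus(I\cup J)$ with
$N=\{1,\dots,n\}$. The $j$-th coordinate of $w_i\in\mathbb Z^d$ is the weight
of atom $i$ in $s_j$, or $0$ if the atom does not occur there.

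For each nonconstant parameter term with a nonempty list, choose a weight $b$
from that list. Classify the items as absent from the list, or present with
weight less than, equal to, or greater than $b$. The common refinement of
these classifications partitions $N$ into at most $4^p$ \emph{blocks}. At
most $(|\HH(\ell)|+1)^p$ partitions arise in this way. Let $\mathcal T$
consist of the sets $Y\subseteq N$ that, for one of these partitions, are
$k$-simple on every block.

Half-spaces in $\R^d$ have VC dimension $d+1$, so there are
$O((n+1)^{d+1})$ cuts \cite{Sauer72}. The cuts given by half-spaces can be
listed by adding one item at a time and testing both extensions of each cut
by linear programming. Since $k$ and $p$ are fixed, $\mathcal T$ can be
listed in polynomial time.

The implication from left to right is immediate. Conversely, suppose that
$I\cup X\not\models\ell$ for some $X\subseteq N$. For each \Min\ or \Max\
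term whose multiset in $I\cup X$ is nonempty, choose its value as $b$. Make
the other choices arbitrarily. Let $t$ be the values of the parameter terms
in $I\cup X$. If $Y$ has as many items as $X$ in every block, the parameter
terms have the same values $t$ in $I\cup Y$. For such $Y$, we have
$I\cup Y\models\ell$ iff $w(Y)\in R$, where
\[
R=\bigl\{z\in\R^d\bigm|
\bigl(\alpha_j(z_j+y_j)+\beta_j\bigr)_{j=1}^d\in R^\varphi_t\bigr\}
\]
and $y_j$ is the value of $\Sum(s_j)$ in $I$. This set and its translates are
$L$-sealed and have degree at most $D$.

For a block $B$, apply Theorem~\ref{thm:simple} to the items of $B$, the set
$X\cap B$, and $R-w(X\setminus B)$. This replaces $X\cap B$ by a $k$-simple
subset of $B$ of the same size, and keeps the total sum outside $R$. Doing so
for each block in turn yields $Y\in\mathcal T$ with $I\cup Y\not\models\ell$.
\end{proof}

\section{Complexity Considerations}

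We now turn to the schemes that are not sealed, and then derive the
classification. Two aggregate atoms are \emph{equivalent} if the same
interpretations satisfy them. Replacing an atom by an equivalent one does not
change the operators $K^P_M$, and so preserves answer sets.

\subsection{The Dichotomy}

\begin{definition}[Gap]
Let $u\ge1$. A \emph{gap of ratio $u$} for a scheme $\varphi$ is a triple
$(t,x,v)$ of real vectors such that $\varphi(t;x)$ is false and
$\varphi(t;x+\tau v)$ is true for all real $\tau$ with $1\le|\tau|\le u$.
\end{definition}

\begin{lemma}\label{lem:gap}
A scheme $\varphi$ is not sealed iff it has a gap of every ratio $u\ge1$. The
gap can then be chosen so that, for each polynomial $f$ of $\varphi$, the
function $\tau\mapsto f(t;x+\tau v)$ is either identically zero or has no
root with $1\le|\tau|\le u$.
\end{lemma}

\begin{proof}
A gap of ratio $L$ gives a puncture of length $L$. Conversely, suppose that
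$\varphi$ is not sealed. We may take $u$ to be an integer. Let $D$ bound the
sum of the degrees of the polynomials of $\varphi$, and take a puncture
$(x,v)$ of length $(2u)^{D+1}$ of some $R^\varphi_t$. The functions
$\tau\mapsto f(t;x+\tau v)$ that are not identically zero have at most $D$
roots in total. Hence one of the $D+1$ disjoint sets
\[
\{\tau\mid(2u)^r\le|\tau|\le u(2u)^r\},\qquad r=0,\dots,D,
\]
contains no such root. On each of its two intervals the truth value of
$\varphi(t;x+\tau v)$ is constant, and it is true at $\tau=\pm(2u)^r$. So
$(t,x,(2u)^rv)$ is the required gap.
\end{proof}

\begin{lemma}\label{lem:simulate}
Fix a scheme $\varphi$ that is not sealed. Given a weighted list $s$ and an
integer $b$, one can compute in polynomial time a $\varphi$-atom equivalent
to $\Sum(s)\ne b$.
\end{lemma}

\begin{proof}
Let $u=1+|b|+\sum_i|w_i|$, where the $w_i$ are the weights in $s$. Let
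$(t,x,v)$ be a gap of ratio $u$, and put $\alpha=v$ and $\beta=x-bv$. The
expression
\begin{equation}\label{eq:simulate}
\varphi\bigl(t;\ \alpha_1\Sum(s)+\beta_1,\ \dots,\
\alpha_d\Sum(s)+\beta_d\bigr)
\end{equation}
evaluates to $\varphi(t;x+\tau v)$ with $\tau=\Sum(s)-b$. This $\tau$ is an
integer with $|\tau|\le u$. So \eqref{eq:simulate} is true iff $\tau\ne0$.

It remains to find algebraic $t,\alpha,\beta$. By (F1), the statement that
$(t,\beta+b\alpha,\alpha)$ is a gap of ratio $u$ is equivalent to a fixed
quantifier-free formula in $u,b,t,\alpha,\beta$. Substitute the integers $u$
and $b$. The result is satisfiable by Lemma~\ref{lem:gap}, and (F2) gives a
solution in polynomial time.
\end{proof}

The complexity of programs with $\Sum\ne$ is known \cite{SP07,AFG23}. We
include the argument in the form needed here.

\begin{lemma}\label{lem:complexity}
Let $\Phi$ be a finite set of schemes. Then $\mathrm{SCP}(\Phi)$ and
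$\mathrm{ACP}(\Phi)$ are in $\coNP$, and $\mathrm{AEP}(\Phi)$ is in
$\SigmaP$. If the atoms $\Sum(s)\ne b$ can be translated into equivalent
$\Phi$-atoms in polynomial time, the problems are complete for these classes.
\end{lemma}

\begin{proof}
By (F2), a $\Phi$-atom can be evaluated in an interpretation in polynomial
time. This puts SCP in $\coNP$. A set $M$ is the least fixpoint of $K^P_M$
iff $K^P_M(M)\subseteq M$ and no $I\subsetneq M$ has $K^P_M(I)\subseteq I$.
The first condition needs only evaluations in $M$. A violation of the second
has a short certificate. It consists of $I$ and, for each rule of the reduct
with head outside $I$, either an ordinary body atom outside $I$, or an
interpretation between $I$ and $M$ that falsifies an aggregate in the body.
So ACP is in $\coNP$, and AEP is in $\SigmaP$.

For hardness we use the following $\SigmaP$-complete problem \cite{BKLPR02}.
Given integer vectors $y,z$ of lengths $m,n$ and an integer $b$, decide
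whether there is a $\xi\in\{0,1\}^m$ such that $y\cdot\xi+z\cdot\eta\ne b$
for all $\eta\in\{0,1\}^n$. Consider the program
\[
\begin{array}{l}
a_i\leftarrow\naf a'_i\qquad a'_i\leftarrow\naf a_i\qquad(1\le i\le m)\\
c_j\leftarrow\mathit{ok}\qquad(1\le j\le n)\\
\mathit{ok}\leftarrow\naf\mathit{ok}\\
\mathit{ok}\leftarrow
\Sum([y_1:a_1,\dots,y_m:a_m,\ z_1:c_1,\dots,z_n:c_n])\ne b
\end{array}
\]
An answer set must contain $\mathit{ok}$, all the $c_j$, and exactly one of
$a_i,a'_i$ for each $i$. Let $M$ be a set of this form, let $I$ consist of
its atoms $a_i$ and $a'_i$, and let $\xi_i=1$ iff $a_i\in M$. The least
fixpoint of $K^P_M$ is $M$ if $(I,M)$ satisfies the aggregate, and it is $I$
otherwise. The former holds iff $y\cdot\xi+z\cdot\eta\ne b$ for all $\eta$.
This proves the hardness of AEP. For $m=0$, the construction reduces the
complement of the subset sum problem to ACP, and to SCP for the pair
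$\langle\emptyset,\emptyset\rangle$.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:main}
Fix a finite set $\Phi$ of schemes. Consider ground $\Phi$-programs with
binary integer weights and real algebraic constants.
\begin{enumerate}
\item If every scheme in $\Phi$ is sealed, then $\mathrm{SCP}(\Phi)$ and
$\mathrm{ACP}(\Phi)$ are in $\PP$, and $\mathrm{AEP}(\Phi)$ is
$\NP$-complete.
\item Otherwise, every atom $\Sum(s)\ne b$ with $b\in\mathbb Z$ can be
translated into an equivalent $\Phi$-atom in polynomial time. The problems
$\mathrm{SCP}(\Phi)$ and $\mathrm{ACP}(\Phi)$ are $\coNP$-complete, and
$\mathrm{AEP}(\Phi)$ is $\SigmaP$-complete.
\end{enumerate}
Given $\Phi$, it is decidable which case applies.
\end{theorem}

\begin{proof}
In the first case, SCP is in $\PP$ by Theorem~\ref{thm:test} and (F2). The
least fixpoint of $K^P_M$ can then be computed in polynomial time, since the
iteration makes at most one strict step for each atom of $P$. So ACP is in
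$\PP$ and AEP is in $\NP$. The latter is $\NP$-hard already without
aggregates \cite{MT91}. The second case follows from
Lemmas~\ref{lem:simulate} and~\ref{lem:complexity}. Finally, the existence of
gaps of all ratios is a first-order sentence over $\R$. Decidability follows
from Lemma~\ref{lem:gap} and (F1).
\end{proof}

\begin{remark}
Theorem~\ref{thm:test} has a converse that needs no complexity assumption.
Suppose that $\varphi$ is not sealed, and let $s$ have the weights
$1,2,4,\dots,2^{n-1}$. Each subset of the $n$ atoms is the only subset that
falsifies $\Sum(s)\ne b$, for a suitable $b$. The corresponding atoms
\eqref{eq:simulate} differ only in their constants. So a test family for
$\langle\emptyset,\emptyset\rangle$ that is independent of the constants must
contain all $2^n$ subsets.
\end{remark}

\begin{remark}
The second case of Theorem~\ref{thm:main} concerns all $\varphi$-atoms. A
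subclass with restricted arguments can be easier. For instance, the theorem
makes no hardness claim about $\Var\le b$, where one list must consist of the
squares of the weights of another. The polynomial algorithms of the first
case apply to every subclass.
\end{remark}

\subsection{Rational Constants}

If only rational constants are allowed, some schemes that are not sealed
become easy. An example is $x^2\ne2$, which is then always true. For single
comparisons we can still prove a dichotomy, although we do not claim that its
two cases can be told apart effectively.

\begin{theorem}\label{thm:rational}
Fix a finite set $\Phi$ of schemes, each of the form $f(t;x)\op0$, and allow
only rational constants. Either $\mathrm{SCP}(\Phi)$ and $\mathrm{ACP}(\Phi)$
are in $\PP$ and $\mathrm{AEP}(\Phi)$ is $\NP$-complete, or the first two
problems are $\coNP$-complete and the third is $\SigmaP$-complete.
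\end{theorem}

\begin{proof}
Call a scheme \emph{easy} if it agrees with a sealed scheme at all rational
points. Call it \emph{hard} if a rational gap of ratio $u$ can be computed in
polynomial time from the binary integer $u$. Schemes are now evaluated only
at rational points. So if all schemes in $\Phi$ are easy, the first
alternative follows from Theorem~\ref{thm:main}. If one is hard, the atom
\eqref{eq:simulate} has rational constants, and the second alternative
follows as in Lemma~\ref{lem:complexity}. It remains to show that each scheme
$\varphi$ of the form $f\op0$ is easy or hard.

After negating $f$ if necessary, $\mathtt{op}$ is one of $=,\ne,\ge,>$. Write
$f_t$ for the polynomial $f(t;\cdot)$. For $\ne$ and $>$, define a
\emph{pinch} to be a rational point $(t,x)$ such that $f_t(x)=0$, the
polynomial $f_t$ is nonzero and, in the case of $>$, $f_t\ge0$ on a
neighbourhood of $x$. Suppose there is a pinch. Fix a rational $v$ with
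$f_t(x+v)\ne0$. For some rational $\varepsilon>0$, the formula
$\varphi(t;x+\tau v)$ is true whenever $0<|\tau|\le\varepsilon$. Then
$(t,x,\varepsilon v/u)$ is a gap of ratio $u$, so $\varphi$ is hard. We may
therefore assume that there is no pinch.
\begin{itemize}
\item If $\mathtt{op}$ is $=$, then $\varphi$ is sealed.
\item If $\mathtt{op}$ is $\ne$, then at rational points $\varphi$ says that
$f_t$ is not the zero polynomial. This condition does not involve $x$, so it
is sealed.
\item Let $\mathtt{op}$ be $\ge$ or $>$, and suppose the scheme $f\ge0$ is
not sealed. By Lemma~\ref{lem:gap}, for each $u$ there are $(t,x,v)$ with
$f_t(x)<0$ and $f_t(x+\tau v)>0$ for $1\le|\tau|\le u$. These triples are
gaps for $\varphi$. They form an open set, because $\tau$ ranges over a
compact set. By (F1) and (F2), $\varphi$ is hard.
\item Let $\mathtt{op}$ be $\ge$ or $>$, and suppose $f\ge0$ is sealed. Only
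$>$ needs an argument. Let $\psi(t;x)$ say that $f_t$ is not the zero
polynomial and $x$ is an interior point of $\{f_t\ge0\}$. By (F1) this is
equivalent to a scheme, which is sealed by Lemma~\ref{lem:structure}.
Clearly $f>0$ implies $\psi$. A rational point satisfying $\psi$ but not
$f>0$ would be a pinch. So $\varphi$ is easy. \qedhere
\end{itemize}
\end{proof}

\section{Related Work and Discussion}\label{sec:related}

\subsection{Complexity of Programs with Aggregates}

The reduction of ACP and AEP to solution checking is due to Son and Pontelli
\cite{SP07}, and related bounds appear in \cite{Pelov04,PDB07}. By
Example~\ref{ex:standard}, their tractability result for standard aggregates
is a special case of Theorem~\ref{thm:main}. For an aggregate such as those
of Examples~\ref{ex:var} and~\ref{ex:discs}, their general bounds place ACP
in $\coNP$ and AEP in $\SigmaP$. Theorem~\ref{thm:main} lowers these to $\PP$
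and $\NP$.

Alviano, Faber and Gebser \cite{AFG23} survey the complexity of several
semantics for \Sum, \textsc{Times}, \Avg, \Min\ and \Max. Their treatment of
$\Sum\ne$ is the model for Lemma~\ref{lem:complexity}, whose program uses the
saturation technique of \cite{EG95}. The function \textsc{Times}, which
multiplies an unbounded number of weights, is not covered by our language.

Alviano and Faber show that convexity with respect to set inclusion is the
exact complexity boundary for the FLP semantics \cite{AF13a}. They also show
that it is not the boundary for the fixpoint semantics, where aggregates with
bounded domains cause no increase in complexity, and they remark that the
transition there looks irregular \cite{AF13b}. Theorem~\ref{thm:main} gives
an exact boundary for semialgebraic aggregates. Their notion of convexity
differs from the geometric one used here: the aggregate of $P_{20}$ in
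Example~\ref{ex:var} is not convex in their sense.

\subsection{Subset Sums and Fixed Target Sets}

The closest dichotomy we know is that of Shakiba, Sinclair-Banks and Zetzsche
\cite{SSZ25}. They classify reachability of a fixed Presburger-definable
target set, with parameters, in automata with one counter. Their hardness
proofs embed subset sum around an isolated part of the target, and
Lemma~\ref{lem:simulate} rests on the same idea. Their setting includes
automata and congruences, which ours does not. Ours has any fixed number of
sums and nonlinear conditions, and the upper bound requires a different
argument.

For convex $R$, it is enough to test the vertices of the convex hull of the
subset sums. In fixed dimension there are polynomially many of these, which
is the basis of the convex combinatorial optimization of Onn and Rothblum
\cite{OR04}. Thus the convex cases of Theorem~\ref{thm:simple} follow from
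known methods. The theorem extends them to all $L$-sealed sets of bounded
degree, for which the vertices are not enough. Essential convexity, used in
\cite{BJO12} to study semialgebraic constraint satisfaction, is a different
condition. The set $x\ne0$ is essentially convex and not sealed, while a
circle is sealed and not essentially convex.

Several auxiliary steps adapt familiar ideas. Lemma~\ref{lem:structure} is a
local-to-global convexity argument in the manner of Tietze \cite{Tietze28}.
Lemma~\ref{lem:split} is a linear analogue of the homogeneous pairs of
\cite{APPRS05}, with $\mu$ in place of cardinality. The polytopes $Q_m$ are
the reduced convex hulls of \cite{BB00}. The use of many disjoint bases to
avoid a variety, as in Lemma~\ref{lem:escape}, is standard in
Littlewood--Offord theory \cite{FKS23,GK25}.

\section{Conclusions and Future Work}

For ground normal programs over a fixed finite set of schemes, with real
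algebraic constants, we have shown that the ability to express $\Sum\ne$ is
the only source of extra complexity in the fixpoint semantics. Every sealed
scheme admits a polynomial test family, and then checking and existence of
answer sets are in $\PP$ and $\NP$, as for programs without aggregates.

The exponent produced by our proof is very large, and finding the least $k$
in Theorem~\ref{thm:simple} would be a first step towards a practical
procedure. We have not settled whether a dichotomy holds for arbitrary
schemes when the constants must be rational or integer. Nor have we
classified aggregates whose weight vectors are confined to a fixed curve, as
happens for higher statistical moments.

\end{document}
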